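\documentclass{article}
\usepackage{amsmath}
\usepackage{amssymb}

\def\leq{\leqslant}
\def\geq{\geqslant}
\def\RR{\mathbb{R}}
\def\sgn{\mathop{\rm sgn}}
\begin{document}

\begin{center}
\large\sc Fixed-Parameter Approximation of Minimal Committees\\ in $\RR^n$: the Exponent Is $\frac32-\frac1{2n}+O(n^{-2})$\\ under Randomized Gap-ETH
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\bf Abstract.}

Systems of $m$ strict linear inequalities in a space of fixed dimension $n\geq2$ are studied. Put
$\alpha_n=\frac32-\frac1{2n}$. A randomized algorithm is given that, for a system whose minimal committee has $q$
members, finds a committee of $O(q^{\alpha_n})$ members in an expected number $f(n,q)\,m\log m$ of arithmetic
operations. It also yields a local criterion: if every subsystem of at most $p(n,q)$ inequalities has a committee of
at most $q$ members, then the whole system has a committee of $O(q^{\alpha_n})$ members. For $n\geq11$, the exponent
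in this criterion cannot be made smaller than $\alpha_{n-9}$. Under the randomized Gap Exponential Time Hypothesis
(Gap-ETH), the same lower estimate holds for every algorithm whose running time is a function of $q$ times a
polynomial in the length of the input.

\section{INTRODUCTION}

Two finite sets that no hyperplane separates can still be separated by a majority vote of several hyperplanes. Such
a rule is a two-layer perceptron whose output neuron adds the votes of the hidden ones, and one wants the hidden
layer to be small. Each point imposes a linear inequality on the coefficients of a hyperplane. The question is
therefore a special case of a question about systems
\begin{equation}\label{sys}
(c_j,x)>b_j,\quad j=1,\ldots,m,\quad c_j,x\in\RR^n,\ c_j\neq0,\ m\geq2.
\end{equation}

{\bf Definition 1.} The {\it vote} of a point on an inequality is $+1$ if the point satisfies it and $-1$
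otherwise. A finite collection of points, repetitions being allowed, is a {\it committee} \cite{mazurov} of system
(\ref{sys}) if its votes have a positive sum on every inequality. A committee of the least size is called {\it
minimal}.

Finding a minimal committee is $NP$-hard already for homogeneous systems in $\RR^3$ \cite{kp}. For fixed $n$, a
committee of $q$ members can be found by enumeration in about $m^{nq}$ steps. In recognition problems, however, the
sample is large and the desired committee is small. This leads to the following formulation.

{\bf Problem.} Let $n$ be fixed, and let a minimal committee of system (\ref{sys}) have $q$ members. How small a
committee can be found by a {\it fixed-parameter algorithm}, that is, in time $f(q)$ times a polynomial in the length
of the input, the degree being independent of $q$?

Two cases suggest an approach. By Helly's theorem, the existence of a committee of one member is decided by
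subsystems of $n+1$ inequalities. Kobylkin \cite{kob} proved that, on the plane, the existence of a committee of
three members is decided by subsystems of five inequalities, and gave an algorithm that finds it. One may ask what
subsystems of bounded size reveal about the minimal committee for arbitrary $n$ and $q$.

The known general guarantees come from fractional solutions. For sets in general position, boosting gives the
approximation ratio $O(\sqrt{(m/n)\ln m})$ in polynomial time \cite{mk}; see also \cite{kh}. Rounding the linear
relaxation by Matou\v{s}ek's discrepancy theorem \cite{mat} gives a committee of $O(q^{2-2/(n+1)})$ members. Alon,
Gonen, Hazan, and Moran \cite{aghm} showed that this exponent cannot be lowered if one knows only that a fractional
solution exists.

Put
$$\alpha_n=\frac32-\frac1{2n}.$$
This is less than $2-2/(n+1)$ for every $n\geq2$. In Sections 2 and 3 we construct a committee of $O(q^{\alpha_n})$
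members from $q$-member committees of subsystems of bounded size. The construction is a randomized fixed-parameter
algorithm, almost linear in $m$. In Sections 4 and 5 we show, for $n\geq11$, that no local criterion of this kind
has an exponent below $\alpha_{n-9}$. Under randomized Gap-ETH, neither has any fixed-parameter algorithm. Under
this hypothesis, the best exponent in the Problem is thus $\frac32-\frac1{2n}+O(n^{-2})$.

Unless stated otherwise, the constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on the dimension.

\section{A COMMITTEE SELECTED\\ FROM A SEQUENCE OF TUPLES}

In Sections 2 and 3, $n\geq2$ and $q$ is odd. A committee of even size remains a committee after one member is
removed. A committee can also be enlarged by two distant points $x$ and $-x$ whose votes cancel. Hence a minimal
committee has odd size, and a system with a committee of at most $q$ members has one of exactly $q$ members.

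{\bf Definition 2.1.} A {\it tuple} is an ordered collection $K=(x^1,\ldots,x^q)$ of points of $\RR^n$. Its votes on
an open half-space form its {\it vote vector} $\sigma\in\{-1,1\}^q$. The tuple {\it fails} an inequality if
$\sum_i\sigma_i<0$ for the corresponding half-space.

\begin{center}
{\sc Simultaneous changes of votes}
\end{center}

{\bf Proposition 2.1.} {\it For every $k$ there is $L=L(n,q,k)$ with the following property. Every sequence of $L$
tuples whose $Lq$ points are distinct and in general position has a subsequence of length $k$ such that

(a) all its tuples have the same set of possible vote vectors;

(b) for every half-space, the vote vector changes at most $2n$ times along the subsequence.}

What matters is that the bound in (b) does not depend on $q$. This is a finite form of the shrinking of
indiscernible sequences known in model theory \cite{simon}. Sequences of constant orientation were used for
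approximating measures by Bukh and Nivasch \cite{bn}.

{\bf Proof.} Each passage to a subsequence below leaves as many terms as we wish, provided that $L$ is large.
Property (a) is obtained by the pigeonhole principle.

By Ramsey's theorem, we may assume that, for each $i$, the $i$th members of any $n+1$ tuples, taken in the order of
the sequence, have the same orientation. By Cramer's rule, the affine dependence among any $n+2$ of these members has
alternating signs. The convex hulls of the odd-numbered and the even-numbered ones therefore intersect, and their
votes cannot alternate. Thus the vote of the $i$th member changes at most $n$ times. The vote vector changes at most
$nq$ times along the sequence, and along any subsequence.

Call a set of indices $j_1<\cdots<j_{2n+2}$ {\it bad} if there is a half-space that, for every $t=1,\ldots,n+1$,
gives different vote vectors to the tuples numbered $j_{2t-1}$ and $j_{2t}$. Suppose that all such sets in a
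subsequence of length $2s$ are bad, and divide this subsequence into $s$ consecutive pairs. Any $n+1$ pairs are then
distinguished by one half-space. A half-space distinguishes at most $nq$ pairs, and half-spaces have $O((sq)^n)$
different traces on the $2sq$ points. Hence
$$\binom{s}{n+1}\leq O\big((sq)^n\big)\,(nq)^{n+1},$$
which is false for large $s$.

By Ramsey's theorem, there is consequently a subsequence of length $k$ without bad sets. If a vote vector changed
$2n+1$ times along it, the changes numbered $1,3,\ldots,2n+1$ would give a bad set. This proves the proposition.

\begin{center}
{\sc Ordering the members}
\end{center}

{\bf Proposition 2.2.} {\it There is a number $E=O(q^{\alpha_n-1})$, $E\geq1$, such that the members of any tuple of
distinct points can be renumbered so that all its vote vectors satisfy}
\begin{equation}\label{prefix}
\Big|\sum_{i=1}^t\sigma_i-\frac tq\sum_{i=1}^q\sigma_i\Big|\leq E,\qquad t=0,\ldots,q.
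\end{equation}

{\bf Proof.} By \cite{mat}, any $s$ points of $\RR^n$ can be divided into two parts whose numbers of points in every
half-space differ by $O(s^{1/2-1/(2n)})=O(s^{\alpha_n-1})$. After moving $O(s^{\alpha_n-1})$ points, the parts have
sizes $\lfloor s/2\rfloor$ and $\lceil s/2\rceil$. The sum of the votes of either part then differs from its
proportional share of the total by $O(s^{\alpha_n-1})$.

Place the first part before the second, and order each part recursively. The error in (\ref{prefix}) for $s$ points
exceeds the larger of the errors for the two parts by at most $O(s^{\alpha_n-1})$. Since $\alpha_n>1$, these terms
decrease geometrically along the recursion. This proves the proposition.

\begin{center}
{\sc Selecting one member from each tuple}
\end{center}

{\bf Proposition 2.3.} {\it There are $C_n$ and $L=L(n,q)>n$ with the following property. Let $K_1,\ldots,K_L$ be
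tuples whose points are distinct and in general position. If every inequality of system $(\ref{sys})$ is failed by at
most $nq$ of these tuples, then some of their points, at most $C_nq^{\alpha_n}$ in number, form a committee.}

{\bf Proof.} Put $a=\lfloor(4n+2)E\rfloor+1$ and apply Proposition 2.1 with $k=nq\cdot aq$. By property (a), one
renumbering of the members gives (\ref{prefix}) for all tuples of the subsequence. Keep every $(nq)$th tuple, so that
$aq$ tuples remain. From the $j$th of them, select the member whose number is congruent to $j$ modulo $q$.

Fix an inequality of the system. By property (b), the subsequence splits into at most $2n+1$ runs with a constant
vote vector. Consider a run with vote vector $\sigma$ that contains $l$ kept tuples. If $\sum_i\sigma_i\geq1$, the
votes of the selected members are $l$ cyclically consecutive entries of $\sigma$. By (\ref{prefix}), their sum is at
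least $l/q-2E$. Otherwise all tuples of the run fail the inequality. The run then has at most $nq$ terms, so $l\leq1$,
and the sum is again at least $l/q-2E$.

Adding over the runs, we see that the $aq$ selected members have a total vote of at least $a-(4n+2)E>0$. Since
$aq=O(q^{\alpha_n})$, this proves the proposition.

\section{THE ALGORITHM AND THE LOCAL CRITERION}

Two known results are needed to produce the tuples for Proposition 2.3.

The first is the same-type lemma of B\'ar\'any and Valtr \cite{bv}, in the form given by \cite[Theorem 1 and Lemma
4]{bukh}. There is an explicit $c=c(n,L)>0$ such that any disjoint finite sets $X_1,\ldots,X_L\subset\RR^n$ with
union in general position have subsets $Y_j\subseteq X_j$, $|Y_j|\geq c|X_j|$, for which no hyperplane meets $n+1$ of
the sets ${\rm conv}\,Y_j$. Take $L$ from Proposition 2.3 and put $\varepsilon=c^q/3$.

The second is the $\varepsilon$-net theorem \cite{hw}. To each tuple assign the set of inequalities that it fails.
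These sets have at most $O(s^n)^q$ traces on any $s$ inequalities, so their VC-dimension is bounded in terms of $n$
and $q$. The theorem gives a number $p=p(n,q)$ such that, for any probability distribution on the inequalities, $p$
independent samples meet all such sets of measure greater than $\varepsilon$ with probability at least $1/2$.

The following procedure receives system (\ref{sys}) and the number $q$. Its first step uses Clarkson's method of
doubling weights \cite{cl}.

{\bf Step 1. Collecting tuples.} Give each inequality weight $1$. Repeat the following until
$R=\lceil\varepsilon^{-1}\log_2m\rceil$ tuples have been stored.

Draw $p$ inequalities with probabilities proportional to the weights. Search for a $q$-member committee of this
subsystem by enumerating the cells of its arrangement. If there is none, return the subsystem and stop. Otherwise,
move the members slightly so that they lie on no boundary hyperplane of (\ref{sys}) and lose no satisfied inequality.
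If the inequalities failed by the resulting tuple carry at most an $\varepsilon$ fraction of the total weight, store
the tuple and double their weights.

{\bf Step 2. Selecting a committee.} Draw $L$ of the stored tuples independently and uniformly. Test all
subcollections of their $Lq$ points that have at most $C_nq^{\alpha_n}$ members. If one of them is a committee of
(\ref{sys}), return it. Otherwise repeat Step 2.

{\bf Proposition 3.1.} {\it For every system $(\ref{sys})$, the procedure returns either a subsystem of at most $p$
inequalities that has no committee of at most $q$ members, or a committee of at most $C_nq^{\alpha_n}$ members. The
expected number of arithmetic operations is at most $f_0(n,q)\,m\log m$ for some function $f_0$.}

{\bf Proof.} By the choice of $p$, each attempt in Step 1 stops the procedure or stores a tuple with probability at
least $1/2$. For fixed $n$ and $q$, an attempt takes $O(m)$ operations. In particular, a point is moved off the
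boundaries by $n$ successive small shifts along the coordinate axes.

Suppose that Step 1 is completed and that some inequality is failed by $t$ stored tuples. Its weight $2^t$ is at most
the total weight, which is at most $m(1+\varepsilon)^R$. Therefore
\begin{equation}\label{few}
t<3\varepsilon R=c^qR.
\end{equation}

Take $L$ copies of the list of stored tuples. Perturb their points, without changing any vote on (\ref{sys}), so that
all of them are distinct and in general position. Apply the same-type lemma to the first members of the tuples in the
$L$ lists, then to the second members of the remaining tuples, and so on. We obtain sublists
$\Lambda_1,\ldots,\Lambda_L$ of at least $c^qR$ tuples each. For every $i$, a hyperplane meets the convex hull of the
$i$th members of $\Lambda_j$ for at most $n$ indices $j$.

Choose arbitrary tuples $K_j\in\Lambda_j$ and fix an inequality. By (\ref{few}), each $\Lambda_j$ contains a tuple
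that does not fail it. If $K_j$ fails it, then for some $i$ the $i$th members of these two tuples vote differently.
The boundary hyperplane then meets the convex hull of the $i$th members of $\Lambda_j$. This happens for at most $nq$
indices $j$, so Proposition 2.3 applies to $K_1,\ldots,K_L$.

It follows that each attempt in Step 2 succeeds with probability at least $c^{qL}$. For fixed $n$ and $q$, it takes
$O(m)$ operations. This proves the proposition.

{\bf Theorem 3.1.} {\it Let $n\geq2$, and let $q$ be odd. If every subsystem of at most $p(n,q)$ inequalities of
system $(\ref{sys})$ has a committee of at most $q$ members, then system $(\ref{sys})$ has a committee of at most
$C_nq^{\alpha_n}$ members.}

{\bf Proof.} The first outcome in Proposition 3.1 is excluded by the hypothesis.

{\bf Theorem 3.2.} {\it Let $n\geq2$. There is a randomized algorithm that, given a system $(\ref{sys})$ having a
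committee, returns a committee of at most $C_nq^{\alpha_n}$ members, where $q$ is the size of a minimal committee.
The expected number of arithmetic operations is at most $f(n,q)\,m\log m$ for some function $f$.}

{\bf Proof.} Run the procedure with the parameters $1,3,5,\ldots$ until it returns a committee. By Proposition 3.1,
this happens no later than for the parameter $q$.

For rational input and fixed $n$ and $q$, the numbers that occur have length at most proportional to the length of
the input. The algorithm is therefore a fixed-parameter algorithm in the bit model as well.

\section{A SYSTEM OF INEQUALITIES\\ ASSOCIATED WITH A GRAPH}

\begin{center}
{\sc Block systems}
\end{center}

We first show how to impose linear relations on the vote totals of several independent collections.

{\bf Definition 4.1.} For $i=1,\ldots,r$, let $A_i$ be a finite set of rational vectors of $\RR^{d_i}$ with first
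coordinate $1$. A {\it block system} is a list of {\it relations}
\begin{equation}\label{rel}
\sum_{i=1}^r\epsilon_iF_i(a_i)>0,\qquad \epsilon_i=\pm1,\quad a_i\in A_i.
\end{equation}
A {\it solution} consists of finite collections $X_i$ of vectors of $\RR^{d_i}$, none orthogonal to a vector of $A_i$,
such that the relations hold for $F_i(a)=\sum_{x\in X_i}\sgn(a,x)$. Its {\it size} is $\sum_i|X_i|$.

{\bf Proposition 4.1.} {\it Let $n=\sum_id_i$ be fixed, and let $Q$ be a positive integer. In time polynomial in $Q$
and in the length of a block system, one can replace each relation by a group of homogeneous inequalities in $\RR^n$
so that

(a) if some of the relations have a solution of size $s$, then the union of their groups has a committee of $s$
members;

(b) if the union of all groups has a committee of at most $Q$ members, then the block system has a solution of size
at most $Q$.}

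{\bf Proof.} Put $\tau_0=nQ\sum_i|A_i|+1$ and
$$\zeta_i(\tau)=\eta\,(0,\tau,\tau^2,\ldots,\tau^{d_i-1}),\qquad \tau=1,\ldots,\tau_0.$$
Every open cell of the arrangement of hyperplanes $(a,x)=0$, $a\in A_i$, contains a representative $x$ of polynomial
length with $|(a,x)|\geq1$ for all $a\in A_i$. Choose $\eta>0$, of polynomial length, so small that
$|(\zeta_i(\tau),x)|<1$ for all $\tau$ and all these representatives.

For $a\in A_i$, any $d_i$ of the vectors $a+\zeta_i(\tau)$ are linearly independent, by the Vandermonde determinant.
Bounding the inverse matrices, we obtain an integer $W$ of polynomial length such that, for every $x\in\RR^{d_i}$,
\begin{equation}\label{comp}
|x|/W\leq|(a+\zeta_i(\tau),x)|\leq W|x|
\end{equation}
for all but at most $d_i-1$ values of $\tau$. Put $H=2r^2W^4$. Replace relation (\ref{rel}) by the inequalities
$$\sum_{i=1}^r\epsilon_iH^{it}\big(a_i+\zeta_i(\tau),x_i\big)>0,\qquad 1\leq\tau\leq\tau_0,\quad 1\leq t\leq r^2Q,$$
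in the unknown $(x_1,\ldots,x_r)\in\RR^n$.

To prove (a), replace each vector of $X_i$ by the representative of its cell and put zeros in the other blocks.

To prove (b), take a committee of at most $Q$ members and discard its zero members. By the choice of $\tau_0$, there
is one $\tau$ for which (\ref{comp}) holds for every block of every member and every $a$. For a given member and two
of its nonzero blocks $i\neq i'$, the ratio of $H^{it}|x_i|$ to $H^{i't}|x_{i'}|$ lies in $[1/(rW^2),rW^2]$ for at
most one $t$. Fix a value of $t$ for which this never happens.

Each member now has a block $i$, independent of the relation, whose term exceeds the sum of the other terms in
absolute value. The vote of this member is
$$\epsilon_i\sgn(a_i+\zeta_i(\tau),x_i)=\epsilon_i\sgn(a_i,x_i'),$$
where $x_i'$ is obtained by adding $(\zeta_i(\tau),x_i)$ to the first coordinate of $x_i$. Placing $x'_i$ in $X_i$ for
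every member gives a solution. This proves the proposition.

\begin{center}
{\sc Functions on a grid}
\end{center}

Let $D\geq2$, $Z=\{1,\ldots,w\}^D$, and $M=w^D$, where $w$ is sufficiently large. A {\it sign function} is a function
$z\mapsto\sgn h(z)$ on $Z$, where $h$ is affine and does not vanish on $Z$.

{\bf Lemma 4.1.} {\it There is $c_D>0$ such that, if $g$ is an integer-valued function on $Z$ and $|g|\leq
c_Dw^{(D-1)/2}$, then $2g$ is a sum of an even number, at most $O(M\log M)$, of sign functions.}

The proof is given in the Appendix.

Move the points of $Z$ slightly to rational points in general position. All former sign functions survive, so the
lemma remains true. There are at most $M^{D+1}$ sign functions. Consequently, there are fewer than $2^M$ sums of fewer
than
$$\mu=\frac{M}{(D+2)\log_2M}$$
sign functions. Fix a function $u:Z\to\{-1,1\}$ that is not the sign of any such sum. Then $-u$ has the same property.

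Let $T$ be the largest even integer with $2T\leq c_Dw^{(D-1)/2}$; we assume that $T\geq10$. The function $4Tu$ is a
sum of $O(M\log M)$ sign functions, whereas any function with the signs of $u$ requires at least $\mu$ of them. Thus
one large step in the direction $u$ costs little more than one small step. The construction below rests on this fact.

By general position, there is $W_0$ such that every affine function $h$ satisfies
\begin{equation}\label{gp}
\|h\|/W_0\leq|h(z)|\leq W_0\|h\|
\end{equation}
at all but at most $D$ points of $Z$; here $\|h\|$ is the norm of the vector of coefficients. Fix an integer $B>W_0^2$
so large that every sign function is given by some $h$ with $B^{-1/2}<|h|<B^{1/2}$ on $Z$.

\begin{center}
{\sc Construction of the system}
\end{center}

Let $k\geq2$ be even. Let $G$ be a graph with an even number of edges; an isolated edge is added if necessary. Form a
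list of {\it steps} $1,\ldots,P$ that contains one step for each edge and $k$ steps for each vertex. Append $T$ {\it
closing steps}. The total number $P+T$ is even.

The variables are $\kappa$, a variable $y_v$ for each vertex $v$, variables $\lambda_s$ for $s$ modulo $P+T$, and
variables $F(s,z)$ for $0\leq s\leq P$, $z\in Z$. Write $\Delta_s=\lambda_s-\lambda_{s-1}$ and impose the conditions
\begin{align}
|F(s,z)-u(z)\lambda_s|&<\kappa &&\text{for } 0\leq s\leq P,\ z\in Z,\label{r1}\\
\Delta_s&<y_v+\kappa &&\text{if $s$ is the step of an edge containing $v$,}\label{r2}\\
\Delta_s&<-y_v+\kappa &&\text{if $s$ is a step of the vertex $v$,}\label{r3}\\
-y_v&<\kappa &&\text{for every vertex $v$,}\label{r4}\\
\Delta_s&<-\kappa &&\text{if $s$ is a closing step.}\label{r5}
\end{align}

We regard these conditions as a block system with five blocks. Three blocks of dimension $2$ contain the $\lambda_s$
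with even $s$, the $\lambda_s$ with odd $s$, and the $y_v$, respectively. In each of them, the variables in order are
the values at the vectors $(1,1),(1,2),\ldots$, and $(1,0)$ is a {\it spare vector}. A block of dimension $1$ contains
$\kappa$. In a block of dimension $D+2$, the variable $F(s,z)$ is the value at $(1,B^s,B^sz)$, and one vector with
$s=0$ also serves as a spare vector.

Each linear inequality in (\ref{r1})--(\ref{r5}) contains $\kappa$ and at most one variable of every other block. For
every absent block, add the value at its spare vector, and include all choices of signs for these added terms. The
resulting relations have the form (\ref{rel}). Their sum gives back the original inequality, and they are equivalent
to it if the values at the spare vectors are zero. Denote this block system by ${\cal S}(G,k)$. Its total dimension
is $n=D+9$. Put
$$Q=\Big\lfloor\frac{\mu T}{20(D+2)}\Big\rfloor=\Omega\big(M^{\alpha_D}/\log M\big).$$

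{\bf Proposition 4.2.}

(a) {\it If $G$ contains a clique of $2k+3$ vertices, then ${\cal S}(G,k)$ has a solution of size $O(k^2M\log M)$.}

(b) {\it For any $G$, if the relations $(\ref{r2})$ of one edge are deleted, then the remaining relations have a
solution of size $O(M\log M)$.}

(c) {\it If ${\cal S}(G,k)$ has a solution of size at most $Q$, then $G$ has a subgraph with $j\leq T$ vertices and
more than $kj$ edges.}

{\bf Proof.} (a) Put $\kappa=2$ and $\lambda_0=0$. Let $y_v=4T$ on the clique and $y_v=0$ elsewhere. Let
$\Delta_s=4T$ for the $(k+1)(2k+3)$ edges of the clique, $\Delta_s=-4T$ for the $k(2k+3)$ steps of its vertices, and
$\Delta_s=0$ for the other $s\leq P$. Let $\Delta_s=-4(2k+3)$ for the closing steps. These increments have sum zero, so
they define the $\lambda_s$. With $F(s,z)=u(z)\lambda_s$, conditions (\ref{r1})--(\ref{r5}) hold.

It remains to realize these values by vectors. In a block of dimension $2$, the vectors $(1,0)$ and $(\frac12-l,1)$
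together contribute $2$ at $(1,l')$ for $l'\geq l$ and $0$ for $l'<l$. Their negatives give the opposite jump. All
prescribed values are even and, starting from $0$ at the spare vector, have total variation $O(k^2T)$. Thus $O(k^2T)$
vectors suffice for these blocks. Two more give $\kappa$.

Consider a step $s\leq P$ with $\Delta_s=\pm4T$. By Lemma 4.1, $\Delta_su=\sum_l\sgn h_l$, where the number of terms
is even and is $O(M\log M)$. We may assume that $B^{-1/2}<|h_l|<B^{1/2}$ on $Z$. For each $l$, take the vector whose
contribution to $F(s',z)$ is
$$\sgn\big((-1)^lB^{s-1/2}+B^{s'}h_l(z)\big).$$
These contributions cancel for $s'<s$ and add up to $\Delta_su(z)$ for $s'\geq s$. There are $O(k^2)$ such steps,
which proves (a).

(b) Put $\kappa=2$, $\lambda_0=0$, and $y_v=0$ for all $v$. Let $\Delta_s=4T$ for the exceptional edge, $\Delta_s=-4$
for the closing steps, and $\Delta_s=0$ otherwise. Continue as in (a).

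(c) Consider a solution of size at most $Q$. By (\ref{r1}), $\kappa>0$.

A vector of the last block contributes $\sgn(\omega+B^sh(z))$ to $F(s,z)$, where $\omega$ is a number and $h$ is
affine. This sign changes at step $s$ only if $B^{s-1}|h(z)|<|\omega|<B^s|h(z)|$. For each $z$, there is at most one
such step. Since $B>W_0^2$, the points satisfying (\ref{gp}) account for at most two steps altogether. Hence the
contribution of the vector, as a function on $Z$, changes at no more than $D+2$ steps.

Put $s_0=0$. As long as possible, let $s_i$ be the least index in $(s_{i-1},P]$ with
$|\lambda_{s_i}-\lambda_{s_{i-1}}|\geq2\kappa$. Call the resulting steps $s_1,\ldots,s_J$ {\it large}. By (\ref{r1}),
the function $F(s_i,\cdot)-F(s_{i-1},\cdot)$ has the signs of $u$ or of $-u$. It is a sum of two sign functions for
each vector whose contribution changes in $(s_{i-1},s_i]$. By the choice of $u$, we have $J\mu\leq2(D+2)Q$, whence
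$J\leq T/10$.

The other steps $s\leq P$ form $J+1$ possibly empty intervals. On each interval, the sum of the increments is less
than $2\kappa$ in absolute value, and each single increment satisfies $|\Delta_s|<4\kappa$. By (\ref{r5}),
$\lambda_P-\lambda_0>T\kappa$. Therefore
\begin{equation}\label{low}
\sum_{i=1}^J\Delta_{s_i}>(T-2J-2)\kappa.
\end{equation}

Let $E'$ be the set of edges whose increments exceed $6\kappa$, and let $V'$ be the set of their ends. The steps of
these edges are large. For $v\in V'$, condition (\ref{r2}) gives $y_v>5\kappa$. By (\ref{r3}), all $k$ steps of $v$
have increments less than $-4\kappa$, so they are large too. In particular, $|V'|\leq J\leq T$. Every remaining large
step has an increment of at most $6\kappa$; for the steps of vertices, this follows from (\ref{r3}) and (\ref{r4}).
Thus
$$\sum_{i=1}^J\Delta_{s_i}\leq\sum_{vv'\in E'}\min(y_v,y_{v'})-k\sum_{v\in V'}y_v+6J\kappa.$$
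Since $T\geq8J+2$, comparison with (\ref{low}) yields
$$\sum_{vv'\in E'}\min(y_v,y_{v'})-k\sum_{v\in V'}y_v>0.$$

We finish by Charikar's level-set argument \cite{char}. Put $V_\theta=\{v\in V':y_v>\theta\}$, and let $E_\theta$ be
the set of edges of $E'$ inside $V_\theta$. The left-hand side equals
$\int_0^\infty(|E_\theta|-k|V_\theta|)\,d\theta$. Hence $|E_\theta|>k|V_\theta|$ for some $\theta$. This proves the
proposition.

\section{LOWER ESTIMATES FOR THE EXPONENT}

\begin{center}
{\sc Local criteria}
\end{center}

{\bf Theorem 5.1.} {\it Let $n\geq11$ and $1\leq\gamma<\alpha_{n-9}$. There are arbitrarily large odd $q$ with the
following property. For every $p$, there is a homogeneous system in $\RR^n$ whose subsystems of at most $p$
inequalities have committees of at most $q$ members, while its minimal committee has more than $q^\gamma$ members.}

{\bf Proof.} Put $D=n-9$. Let $G$ consist of an even number, greater than $p$, of disjoint edges. Apply Proposition
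4.1 to ${\cal S}(G,2)$ and $Q$.

Any $p$ inequalities of the resulting system avoid all groups that come from the relations (\ref{r2}) of some edge. By
Propositions 4.2(b) and 4.1(a), they have a committee of at most $q$ members, where $q$ is an odd number of order
$M\log M$ that does not depend on $p$. We may assume that $p\geq p(n,q)$, so the whole system has a committee by
Theorem 3.1. By Propositions 4.1(b) and 4.2(c), every committee has more than $Q$ members. Finally, $Q>q^\gamma$ for
all large $w$. This proves the theorem.

In particular, for $n\geq11$, no exact criterion like those of Helly and Kobylkin holds for all $q$.

\begin{center}
{\sc Graphs without small dense subgraphs}
\end{center}

We use the hypothesis of Dinur \cite{dinur} and of Manurangsi and Raghavendra \cite{mr} in its bounded-occurrence
form.

{\bf Hypothesis (randomized Gap-ETH).} {\it There are $\varepsilon_0,\delta>0$ and an integer $d$ with the following
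property. Consider $3$-CNF formulas in $\nu$ variables, each variable occurring in at most $d$ clauses. No randomized
algorithm with bounded error and running time $O(2^{\delta\nu})$ distinguishes satisfiable formulas from those in which
every assignment falsifies more than $\varepsilon_0\nu$ clauses.}

Formulas of the second kind will be called {\it far from satisfiable}. We need two results on regular graphs.

Galvin and Tetali \cite{gt} proved that, for a $t$-regular bipartite graph $H$ with $j$ vertices and any graph
$\Gamma$, loops being allowed, the numbers of homomorphisms satisfy
\begin{equation}\label{gtineq}
{\rm hom}(H,\Gamma)\leq{\rm hom}(K_{t,t},\Gamma)^{j/(2t)}.
\end{equation}
Pyber \cite{pyber} proved that, for an absolute constant $C_0$, every graph with $j\geq2$ vertices and at least
$C_0t^2j\log j$ edges has a $t$-regular subgraph.

The next construction is a variant of those in \cite{man,chal}, where complete bipartite subgraphs are excluded.
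Inequality (\ref{gtineq}) allows us to exclude all small $t$-regular bipartite subgraphs.

{\bf Proposition 5.1.} {\it Let $\xi\leq1/2$ be the reciprocal of a positive integer. There is
$t=t(\xi,\varepsilon_0,d)\geq2$ with the following property. For fixed $k\geq2$ and $T$, a formula as in the
hypothesis can be transformed into a random graph $G$ with $N=O(k\,2^{2\xi\nu})$ vertices, in time polynomial in $N$
and $\nu$, so that

(a) if the formula is satisfiable, then $G$ has a clique of $2k+3$ vertices with probability at least $0.9$;

(b) if it is far from satisfiable, then the probability that $G$ has a $t$-regular bipartite subgraph with at most $T$
vertices tends to $0$ as $\nu\to\infty$.}

{\bf Proof.} Call a set of literals {\it forbidden} if it consists of a variable and its negation, or of the negations
of all literals of a clause. A set is {\it admissible} if it has no forbidden subset. Put $\rho=(1-\xi)^\nu\geq
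2^{-2\xi\nu}$ and $N=\lceil10(2k+3)/\rho\rceil$. To each of $N$ vertices assign a random set that includes each of the
$2\nu$ literals independently with probability $\xi$. Join two vertices if both sets are admissible and no literal of
one is the negation of a literal of the other.

(a) A random set consists of literals true under a fixed satisfying assignment with probability $\rho$. The vertices
with such sets form a clique. By Chebyshev's inequality, there are at least $2k+3$ of them with probability at least
$0.9$.

(b) Put $\beta=\varepsilon_0/(3d)$. Every set of at least $\nu$ literals contains at least $\beta\nu$ disjoint
forbidden sets. Indeed, otherwise the removal of a maximal disjoint family leaves an admissible set of more than
$(1-3\beta)\nu$ literals. An assignment making these literals true falsifies only clauses that contain one of the
other variables. There are at most $3\beta d\nu=\varepsilon_0\nu$ such clauses, a contradiction.

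Suppose that $t$ given vertices are all joined to $t$ other given vertices. Let $A$ be the union of the sets on the
first side. The sets on the second side lie in the set $A'$ of literals whose negations are not in $A$. Since
$|A|+|A'|=2\nu$, one of $A$ and $A'$ contains at least $\beta\nu$ disjoint forbidden sets. Summing over the $4^\nu$
choices of $A$, we bound the probability of this event by
$$4^\nu\Big((1-\xi)^{2\nu-|A|}(1-\xi)^{2\nu-|A'|}(1-\xi^3)^{\beta\nu}\Big)^t\leq\rho^{2t}2^{-\nu},$$
where $t\geq2$ is chosen so that $(1-\xi^3)^{\beta t}\leq1/8$.

A random set is a function of a uniformly distributed element of $\{1,\ldots,1/\xi\}^{2\nu}$. Our rule for joining
vertices defines a graph $\Gamma$, with loops, on this finite space. Let $H$ be a $t$-regular bipartite graph with $j$
vertices, so that $j\geq2t$. By (\ref{gtineq}), a given injection of its vertices into $G$ preserves the edges with
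probability at most $(\rho^{2t}2^{-\nu})^{j/(2t)}\leq\rho^j2^{-\nu}$. The expected number of copies of $H$ is
therefore at most $(N\rho)^j2^{-\nu}$. Here $N\rho$ is bounded, and there are finitely many $H$ with $j\leq T$. This
proves the proposition.

\begin{center}
{\sc Fixed-parameter algorithms}
\end{center}

{\bf Theorem 5.2.} {\it Assume randomized Gap-ETH. Let $n\geq11$ and $1\leq\gamma<\alpha_{n-9}$. Then no randomized
fixed-parameter algorithm finds, with probability at least $2/3$, a committee of $O(q^\gamma)$ members for every
homogeneous rational system in $\RR^n$ whose minimal committee has $q$ members.}

{\bf Proof.} Suppose that such an algorithm works in time $f(q)\,I^{b}$ on inputs of length $I$. We may assume that
$f$ is nondecreasing. Put $D=n-9$. For fixed $w$ and $k$, the objects $Z$, $u$, $B$, $T$, and $Q$ of Section 4 are
constants. Thus a graph with $N$ vertices is transformed into ${\cal S}(G,k)$, and then by Proposition 4.1 into a
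system in $\RR^n$, in time polynomial in $N$. The degree of this polynomial depends only on $n$, whereas $w$ and $k$
affect only its coefficients. Hence there is $b'$, independent of $w$ and $k$, such that constructing the system,
running the algorithm for a constant multiple of $I^b$ steps, and checking its output take at most a constant multiple
of $N^{b'}$ steps.

Choose $\xi$ so small that these operations and the construction in Proposition 5.1 take $O(2^{\delta\nu})$ steps for
any fixed $w$ and $k$. Take $t$ from that proposition. For a given $w$, let $k$ be the least even integer exceeding
$2C_0t^2\log T$, and let $q_0=O(k^2M\log M)$ be the bound of Proposition 4.2(a). Since $t$ does not depend on $w$, we
have $Q/q_0^\gamma\to\infty$ as $w\to\infty$. Fix $w$ so large that the bound guaranteed by the algorithm is at most
$Q$ whenever $q\leq q_0$.

Given a formula, construct the graph $G$ and the corresponding system of inequalities. Run the algorithm for
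$f(q_0)I^b$ steps, and accept if it returns a committee of at most $Q$ members.

If the formula is satisfiable, then with probability at least $0.9$ the system has a committee of at most $q_0$
members, by Propositions 5.1(a), 4.2(a), and 4.1(a). We therefore accept with probability at least $0.6$.

Conversely, if we accept, then Propositions 4.1(b) and 4.2(c) give a subgraph with $j\leq T$ vertices and more than
$kj$ edges. At least half of these edges form a bipartite graph, which has a $t$-regular subgraph by Pyber's theorem.
Since $t\geq2$, this subgraph does not use the isolated edge that may have been added. If the formula is far from
satisfiable, this has probability $o(1)$ by Proposition 5.1(b).

A constant number of repetitions now contradicts the hypothesis. This proves the theorem.

By Markov's inequality, the proof also covers algorithms whose expected running time has the stated form, such as the
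algorithm of Theorem 3.2.

{\bf Corollary 5.2.1.} {\it Assume randomized Gap-ETH, and let $n\geq10$. Consider separating two finite sets in
$\RR^n$ by a majority vote of hyperplanes, the least possible number of which is $q$. The infimum of the exponents
$\gamma$ for which a randomized fixed-parameter algorithm finds $O(q^\gamma)$ such hyperplanes lies between
$\alpha_{n-8}$ and $\alpha_{n+1}$.}

{\bf Proof.} This separation problem is a homogeneous system in $\RR^{n+1}$, so Theorem 3.2 applies. Conversely, each
inequality constructed in Proposition 4.1 has a nonzero first coefficient. After division by its absolute value, the
inequality requires an affine function to be positive, or negative, at a given point. Hence the systems used for
Theorem 5.2 in $\RR^{n+1}$ are separation problems in $\RR^n$.

\section{CONCLUSIONS}

In every fixed dimension $n\geq2$, committees of $q$ members for subsystems of bounded size can be combined into a
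committee of $O(q^{3/2-1/(2n)})$ members, and for fixed $q$ this takes almost linear expected time. For $n\geq11$, the
best possible exponent lies between $\alpha_{n-9}$ and $\alpha_n$. This holds unconditionally for local criteria, and
under randomized Gap-ETH for fixed-parameter algorithms. The exact exponent for an individual $n$ is not determined
here. The functions $p(n,q)$ and $f(n,q)$ come from Ramsey's theorem and grow very rapidly, and it would be of
interest to reduce them.

\section{Appendix: proof of Lemma 4.1}

The proof combines a greedy procedure with a positive-definiteness argument of the kind used in discrepancy theory
\cite{alex}. Here $Z$ is the unperturbed grid.

A {\it slab} is a set $S=\{z\in Z:l_1<h(z)<l_2\}$, where $l_1<l_2$ and $h$ is a linear function that does not take the
values $l_1,l_2$ on $Z$. Its indicator satisfies
$$2\cdot{\bf 1}_S=\sgn(h-l_1)+\sgn(l_2-h).$$
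It is therefore enough to write $g$ as a sum of $O(M\log M)$ functions $\pm{\bf 1}_S$. Put $\|g\|^2=\sum_zg(z)^2$ and
$g(S)=\sum_{z\in S}g(z)$.

The matrix $(e^{-a|z-z'|})_{z,z'\in Z}$ is positive semidefinite for all $a>0$, since $e^{-a|x|}$ has a positive
Fourier transform. Choose $a_0\geq1$, depending only on $D$, such that its off-diagonal row sums are at most $1/2$ for
$a\geq a_0$. For these $a$, its eigenvalues are at least $1/2$.

We claim that there is $C_1=C_1(D)\geq1$ with the following property: {\it if $1\leq b\leq w^{D-1}/a_0$ and
$\|g\|^2>C_1bM$, then $2|g(S)|-|S|\geq b$ for some slab $S$.}

Let $\theta$ be a standard Gaussian vector in $\RR^D$. Cut the real line by an independent Poisson process of
intensity $a=w^{D-1}/b\geq a_0$. The values $(\theta,z)$ then divide $Z$ into nonempty slabs. Two points $z$ and $z'$
lie in the same slab with probability
\begin{equation}\label{ker}
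{\bf E}\,e^{-a|\tau|\,|z-z'|},
\end{equation}
where $\tau$ is a standard Gaussian variable. Since ${\bf P}(|\tau|\geq1)>1/4$, the properties of the matrix give
$${\bf E}\sum_Sg(S)^2\geq\|g\|^2/8.$$

For $z\neq z'$, the probability (\ref{ker}) is at most $1/(a|z-z'|)$. Since $D\geq2$, we have $\sum_{z'\neq
z}|z-z'|^{-1}=O(w^{D-1})$, and hence ${\bf E}\sum_S|S|^2=O(bM)$. The expected number of slabs is $1+O(aw)=O(M/b)$. If
every slab satisfied $2|g(S)|<b+|S|$, we would obtain
$$\|g\|^2/8\leq{\bf E}\sum_S\frac{b^2+|S|^2}{2}=O(bM).$$
This proves the claim.

Now take $b=\|g\|^2/(2C_1M)$. If $c_D$ is small enough, then $b\leq w^{D-1}/a_0$ at the start, and this remains true as
the norm decreases. While $b\geq1$, take a slab $S$ from the claim and subtract $\sgn(g(S))\,{\bf 1}_S$ from $g$. The
square of the norm decreases by $2|g(S)|-|S|\geq b$, so it is multiplied by at most $1-1/(2C_1M)$.

After $O(M\log M)$ subtractions we have $b<1$. The remaining function is integer-valued, so
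$\sum_z|g(z)|\leq\|g\|^2<2C_1M$. Every single point of $Z$ is a slab, and hence $O(M)$ further subtractions reduce the
function to zero. This proves the lemma.

\end{document}
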